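# Sharp Finite- and Large-Sample Bounds on the Number of Repro Samples in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many repro samples the Fisher inversion algorithm of Wang, Xie and Zhang needs before its candidate set contains the true sparse model. For weak signals, their finite-sample theorem requires a number $d$ that is exponential in the sample size $n$ and diverges as the signals vanish. For the same algorithm, with $s$ active variables among $p$ and $s\log p\le cn$, we prove under a sparse eigenvalue condition that $\log d$ of order $\sqrt{ns\log p}$ suffices, however small the nonzero coefficients are. We give a matching lower bound and identify the leading constant. For nearly orthogonal designs with standardized signals $\nu\sqrt{2\log p}$, $\nu<1$, the inclusion probability passes from 0 to 1 at $\log d=(1-\nu)\sqrt{2ns\log p}$. We also improve the bound under the original assumptions alone, and show that some designs do require exponentially many samples. The results yield confidence sets whose coverage is uniform in the signal strength.

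## 1. Introduction

In high-dimensional regression, a selected model is often wrong, and inference has to account for this. The repro samples method of Wang, Xie and Zhang [13] does so in two stages. It first collects candidate models, each fitted with a simulated error vector as an extra covariate. It then makes inference over the candidates. The validity of the second stage rests on the true model being a candidate.

Consider the model
$$Y=X_{\tau_0}\beta_0+\sigma_0U=\mu_0+\sigma_0U,$$
where $X$ is a fixed $n\times p$ matrix, $s=|\tau_0|\ge1$, and $U\sim N(0,I_n)$ unless stated otherwise. Let $S^{(d)}$ be the candidate set obtained from $d$ repro samples. Theorem 1 of [13] states that, for a suitable penalty,
$$\mathbb P(\tau_0\notin S^{(d)})\le\delta+\Big(1-\frac{\gamma_\delta^{\,n-1}}{n-1}\Big)^d. \tag{1}$$
Its range of penalties is nonempty only if $\gamma_\delta\le\{C_{\min}/(48\sigma_0^2)\}^4$, where $C_{\min}$ measures the separation of $\tau_0$ from other models. The refinement in Appendix E of [13] also needs $d$ exponential in $n$ when $C_{\min}$ is a small multiple of $\sigma_0^2\log(p)/n$. This is the regime in which a single selected model fails and a candidate set is most useful.

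These bounds wait for a simulated vector to be nearly parallel to $U$. We show that a much more likely event is enough, and that its probability gives the true cost of the algorithm.

### 1.1 Contributions

1. We replace $\gamma_\delta^{\,n-1}$ in (1) by $\exp\{-O(\sqrt{ns\log p})\}$ for well-conditioned designs. Neither the penalty nor $d$ depends on the signal strength (Theorem 1 and Corollary 1).
2. We prove a lower bound of the same order for every design (Theorem 2).
3. We express the exponent through a Euclidean distance (Theorem 3) and evaluate it for nearly orthogonal designs. The resulting threshold cannot be lowered by any tuning rule (Theorem 4).
4. We show that the additional repro samples admit only models that fit nearly as well as $\tau_0$ (Theorem 5).
5. Under the assumptions of (1) alone, we reduce the power of $1/C_{\min}$ in $d$ to $n/2$, and show that no power below $(n-2)/2$ is possible (Theorem 6).

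### 1.2 Related works

The general repro samples framework is developed in [14]. Candidate sets for binary responses are studied in [2, 3]. In their weak-signal bounds, the success probability of one draw is a product of $n$ factors below one. For permuted regression, Ota and Imaizumi [6, Theorem 4.1] bound the miscoverage by $C/(d+1)$, where $C$ is at least exponential in the residual degrees of freedom and diverges as the separation vanishes. Their result concerns the decay in $d$, whereas ours concern the value of $d$ at which coverage begins. We know of no earlier subexponential bound for weak signals, and of no earlier matching lower bound.

Several tools are borrowed. The separation measure and the union bound over models follow Shen et al. [11]; see also [1]. The level $\sqrt{2\log p}$ is the known recovery boundary for best subset selection in sparse problems; see, e.g., [7]. Combining a Gaussian shift with isoperimetry is a standard route to large deviations [5]. The coupling behind Theorem 6(a) is the random coding argument for a Gaussian source [10].

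### 1.3 Notation

Let $L_\tau$ be the column space of $X_\tau$, let $H_\tau$ be its projection matrix, and put $R_\tau=I-H_\tau$. The subscript $0$ stands for $\tau_0$. Write
$$i_\tau=|\tau_0\setminus\tau|,\qquad j_\tau=|\tau\setminus\tau_0|,\qquad k_\tau=i_\tau+j_\tau.$$
The projection $Q_\tau=H_{\tau\cup\tau_0}-H_{\tau\cap\tau_0}$ has rank at most $k_\tau$ and commutes with $H_0$. The matrix $B_\tau=H_0-H_\tau$ has norm at most one and satisfies $B_\tau=Q_\tau B_\tau Q_\tau$. The normalized columns are $x_j=X_j/\|X_j\|$. For $\delta\in(0,1)$, put $\ell=3\log(8p/\delta)$.

### 1.4 Organization

Section 2 contains the results on the candidate set. Section 3 applies them to confidence sets, and Section 4 discusses their scope. Proofs are in Appendices A–C.

## 2. Finding candidate models for $\tau_0$

### 2.1 Identifiability and the signal deficit

For $\mu\in L_0$ and an integer $m\ge s$, let
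$$D_m(\mu)=\min\big\{\|R_\tau\mu\|^2/i_\tau:\ |\tau|\le m,\ i_\tau\ge1\big\}.$$
Then $D_s(\mu_0)=nC_{\min}$. As in [13], we assume $C_{\min}>0$. For a penalty $\lambda>0$, define the *signal deficit*
$$\Delta=\min\big\{\|h\|/\sigma_0:\ h\in L_0,\ D_m(\mu_0+th)\ge4\lambda\text{ for all }t\ge1\big\},$$
with $\min\emptyset=\infty$. It measures how much signal must be added to make $\tau_0$ well separated. For $m=s$ it is always finite, since $h$ may be a large multiple of $\mu_0$.

To bound $\Delta$ independently of $\beta_0$, we will use the condition that, for some $\kappa\in(0,1]$,
$$\Big\|R_\tau\sum_{j\in\tau_0}b_jx_j\Big\|^2\ge\kappa^2\sum_{j\in\tau_0\setminus\tau}b_j^2\qquad\text{for all }b\text{ and all }|\tau|\le2s. \tag{2}$$
It holds if every Gram matrix of at most $3s$ normalized columns has smallest eigenvalue at least $\kappa^2$.

### 2.2 Algorithm for finding candidate models

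We study the algorithm of [13] without modification. For $u\in\mathbb R^n$, let $\hat\tau(u)$ minimize
$$F_\tau(u)=\min_{t\in\mathbb R}\|R_\tau(Y-tu)\|^2+\lambda|\tau|, \tag{3}$$
with any fixed rule for ties. Draw $U_1^*,\dots,U_d^*$ from $N(0,I_n)$, independently of each other and of $Y$, and set $S^{(d)}=\{\hat\tau(U_b^*):b\le d\}$. With $q(Y)=\mathbb P\{\hat\tau(U^*)=\tau_0\mid Y\}$,
$$\mathbb P(\tau_0\notin S^{(d)})=\mathbb E\{1-q(Y)\}^d. \tag{4}$$

We also write $\bar S^{(d)}$ for the set of models that, for some $b$, minimize $F_\tau(U_b^*)$ among models of their own size. It contains the output of every penalty and every size constraint, however these are chosen from the data.

The following heuristic explains the results. Suppose $U^*$ has a component of length $g_1$ along $R_0Y$ and a component of length $g_2$ in $L_0$. Its fitted coefficient is about $\sigma_0g_1/\sqrt n$, so subtracting it moves the signal by about $\sigma_0g_1g_2/\sqrt n$. Making up a deficit $\Delta$ therefore requires $g_1g_2\approx\sqrt n\Delta$. The probability $\exp\{-(g_1^2+g_2^2)/2\}$ is largest at $g_1=g_2$, where it equals $\exp(-\sqrt n\Delta)$.

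### 2.3 Theoretical results for models with Gaussian errors

Our first theorem is the counterpart of (1). Numerical constants have not been optimized.

**Theorem 1.** *Let $m\ge s$ and $\omega=(m+s+1)/(m-s+1)$. If*
$$100\,\omega\,\sigma_0^2\ell\le\lambda\le\frac{n\sigma_0^2}{20000\,s}, \tag{5}$$
*then for every $d$,*
$$\mathbb P(\tau_0\notin S^{(d)})\le\delta+\Big\{1-\frac12\,e^{-1600s\lambda/\sigma_0^2}\Big(1+\frac{200\Delta}{\sqrt n}\Big)^{-n}\Big\}^d .$$

**Corollary 1.** *Assume (2), and (5) with $\omega=3$. Then $\mathbb P(\tau_0\notin S^{(d)})\le2\delta$ for every $\beta_0$, provided*
$$d\ge2\log(1/\delta)\exp\Big\{\frac{812\sqrt{ns\lambda}}{\kappa\sigma_0}\Big\}. \tag{6}$$
*For $\lambda=300\sigma_0^2\ell$, the exponent is a constant multiple of $\kappa^{-1}\sqrt{ns\log(8p/\delta)}$.*

**Remark 1.** Retaining several penalties only enlarges the candidate set, so a grid of penalties can be used when $\sigma_0$ is unknown. Our proofs show that $\tau_0$ is the unique minimizer of (3). The coverage bounds therefore also hold for the constrained search $|\tau|\le s$ of [13, Appendix A].

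The next theorem needs no condition on the design.

**Theorem 2.** *Assume (5) with $\omega=1$. Suppose a nonempty set $I\subset\tau_0$ is weak, in the sense that $\|R_{\tau_0\setminus I}\mu_0\|^2\le\lambda|I|/4$. Then*
$$\mathbb P(\tau_0\in S^{(d)})\le\delta+d\exp\Big\{-\frac{\sqrt{n|I|\lambda}}{20\sigma_0}\Big\}.$$

Taking $I=\tau_0$ shows that, for fixed $\kappa$, the exponent in (6) has the right order in each of $n$, $s$ and $\lambda$.

We now turn to the leading constant. Restrict the search in (3) to a family $\mathcal M\ni\tau_0$ of models of size at most $K$, and allow any $\lambda\ge0$. Let $\hat\sigma^2=\|R_0Y\|^2/n$ and
$$G_\tau(z)=\|R_\tau z\|^2-\|R_0z\|^2+\lambda(|\tau|-s),\qquad M_\tau(z)=\|B_\tau z\|^2+\hat\sigma^2\ell k_\tau.$$
For $|\varepsilon|<1$, define
$$\mathcal R_\varepsilon=\{z:G_\tau(z)\ge\varepsilon M_\tau(z)\text{ for all }\tau\in\mathcal M\},\qquad r_\varepsilon=\operatorname{dist}(Y,\mathcal R_\varepsilon)/\hat\sigma.$$
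Thus $\mathcal R_0$ is the set of responses for which $\tau_0$ solves ordinary penalized least squares. A positive $\varepsilon$ shrinks this set and a negative one enlarges it.

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $\varepsilon\in(0,1)$ and $K\ell\le c\varepsilon^2n$, the following hold with probability at least $1-\delta$.*

*(a) If $r_\varepsilon\le c\varepsilon^2\sqrt n$, then $q(Y)\ge\frac12\exp\{-(1+\varepsilon)\sqrt n\,r_\varepsilon\}$.*

*(b) $q(Y)\le\exp\{16/\varepsilon-(1-\varepsilon)\sqrt n\min(r_{-\varepsilon},c\varepsilon^2\sqrt n)\}$.*

Up to the margin $\varepsilon$, the algorithm finds $\tau_0$ exactly when moving $Y$ by a distance $\hat\sigma\log(d)/\sqrt n$ can make ordinary model selection choose it.

To evaluate this distance, let $\theta_j=\|X_j\|\,|\beta_{0,j}|/\sigma_0$ and
$$\Lambda_A=\Big\{\sum_{j\in\tau_0}\big(\sqrt{2A\log p}-\theta_j\big)_+^2\Big\}^{1/2}.$$
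We say that a candidate set has *threshold* $E$ if the following holds for each fixed $\vartheta>0$. Its probability of containing $\tau_0$ tends to 1 when $\log d\ge E+\vartheta\sqrt{ns\log p}$, and tends to 0 when $\log d\le E-\vartheta\sqrt{ns\log p}$.

**Theorem 4.** *Let $n,p\to\infty$ with $K\ge s$ and $K\log p=o(n)$. Suppose all Gram matrices of at most $2K$ normalized columns have eigenvalues in $[1-\eta,1+\eta]$, where $\eta\to0$.*

*(a) If the search is over $|\tau|\le K$ and $\lambda=2A\sigma_0^2\log p$ for a fixed $A>1$, then $S^{(d)}$ has threshold $\sqrt n\Lambda_A$.*

*(b) If also $K/s\to\infty$ and $\log s=o(\log p)$, then $\bar S^{(d)}$ has threshold $\sqrt n\Lambda_1$.*

Designs with independent standard Gaussian entries meet the eigenvalue assumption with probability tending to one. When all $\theta_j=\nu\sqrt{2\log p}$ with $\nu<1$, part (b) gives the threshold $(1-\nu)\sqrt{2ns\log p}$.

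It remains to describe the other models that enter when $d$ is this large.

**Theorem 5.** *Assume (5) with $\omega=1$, and $\log(d/\delta)\le n/200$. With probability at least $1-2\delta$, every $\tau\in S^{(d)}$ satisfies*
$$\|R_\tau\mu_0\|^2+\lambda j_\tau\le3\lambda i_\tau+432\,\sigma_0^2\,\frac{\log^2(d/\delta)}{n}.$$

The corresponding term in [13, Theorem 3] is of order $\sigma_0^2\log d$. At the value of $d$ in (6), our last term is only $O(s\lambda/\kappa^2)$.

### 2.4 Arbitrary designs and sample sizes

The bound (1) assumes only $C_{\min}>0$ and $n-s>4$. It can be improved in that generality as well.

**Theorem 6.** *(a) Let $n-s\ge2$ and $\zeta=\{\delta(p+1)^{-s}\}^{2/(n-s-1)}$. For $0<\lambda\le\zeta nC_{\min}/4$, define $b>0$ by $b^2=\min\{1,\lambda/(4(s+1)\sigma_0^2\ell)\}$. Then*
$$\mathbb P(\tau_0\notin S^{(d)})\le4\delta+\big\{1-\tfrac12\delta^{3/2}(b/e)^n\big\}^d.$$

*(b) Let $n\ge4$ and let $1\le k<n$ be an integer. For any prescribed $C_{\min}>0$, there are a design with $p\le n5^k$ and a true model with $s=1$ and this separation such that, for all $d$,*
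$$\mathbb P(\tau_0\in\bar S^{(d)})\le d\Big(\frac{6nC_{\min}}{k\sigma_0^2}\Big)^{(n-2)/2}.$$

As $C_{\min}\to0$, part (a) with the largest allowed $\lambda$ needs $d$ of order $C_{\min}^{-n/2}$. The power is $4(n-1)$ in (1) and $n-1$ in [13, Appendix E].

For $s=1$ and $\log(p/\delta)=O(n)$, the base of the power in (a) is of order $\sigma_0^2\ell/(nC_{\min})$. For fixed $\delta$, part (b) with $k\ge\log n$ matches this base up to a constant. It also shows that Corollary 1 cannot hold without a design condition.

### 2.5 Non-Gaussian and sub-Gaussian error models

Most of our arguments use the errors only through the event
$$\mathcal E=\big\{n/2\le\|R_0U\|^2\le2n,\quad\|Q_\tau U\|^2\le\ell k_\tau\text{ for all }\tau\big\}.$$
In the next result the repro samples remain Gaussian.

**Theorem 7.** *Let $U$ have any distribution, and let $\ell\ge3\log(8p)$ be any number with $\mathbb P(\mathcal E^c)\le\delta$. Then Theorems 1, 2, 3 and 5 and the bound (6) hold with this $\ell$. If $U$ has independent centered entries with variance one and sub-Gaussian norm at most $\psi$, these results hold with $\ell=C_\psi\log(8p/\delta)$, where $C_\psi$ depends only on $\psi$.*

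## 3. Confidence sets for the model and the regression coefficients

The model confidence set of [13] has the form $\Gamma\cap S^{(d)}$, where $\mathbb P(\tau_0\in\Gamma)\ge\alpha$. Their confidence sets for coefficients have the form $\bigcup_{\tau\in S^{(d)}}\Gamma_\tau$, where $\Gamma_{\tau_0}$ has level $\alpha$. A union bound gives the following.

**Corollary 2.** *Under the conditions of Corollary 1, including (6), every set of either form has coverage at least $\alpha-2\delta$. The same $\lambda$ and $d$ work for all models of size $s$ satisfying (2) and all values of their nonzero coefficients.*

In contrast, the finite-sample coverage theorems of [13] require both $\lambda$ and $d$ to depend on the unknown $C_{\min}$.

## 4. Discussion

A repro sample need not approximate the realized error. For well-conditioned designs, a correlation of order $(s\log(p)/n)^{1/4}$ with the residual, together with a similar correlation with the signal space, is enough. This is why $\log d$ grows like $\sqrt n$.

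The lower bounds also show a limitation. In the weak-signal setting of Theorem 4, the required $d$ exceeds $p^s$, and hence the number of models of size $s$. Tuning cannot remove this cost, so a faster method must change the objective or the law of the repro samples.

Like the theory in [13], our results concern the exact $L_0$ objective and do not cover surrogates such as the adaptive Lasso. The constants in Theorem 1 are too large to guide the choice of $d$ in small samples.

## Appendix A. Technical lemmas

We drop the subscript from $i_\tau,j_\tau,k_\tau$ when $\tau$ is clear. Let $\xi=R_0Y/\|R_0Y\|$. Since $Q_\tau$ commutes with $R_0$, on $\mathcal E$ we have
$$\|Q_\tau\xi\|^2\le2\ell k_\tau/n. \tag{7}$$
The value of $t$ that attains $F_0(u)$ is $t_0=\langle u,R_0Y\rangle/\|R_0u\|^2$.

For a vector $f$, let $\mathcal K(f)$ be the closed symmetric set of $w$ satisfying
$$|\langle w,\xi\rangle|\le4,\quad|\langle w,f\rangle|\le4\|f\|,\quad\big|\|R_0w\|^2-(n-s)\big|\le4\sqrt n,\quad\|Q_\tau w\|^2\le\ell k_\tau\ \text{ for all }\tau.$$
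Write $\mathcal K=\mathcal K(0)$. Probabilities involving only $U^*$ are conditional on $Y$.

**Lemma 1.** *If $\ell\ge3\log(8p)$, then $\mathbb P\{U^*\in\mathcal K(f)\}\ge1/2$. For Gaussian errors with $\ell=3\log(8p/\delta)$ and $s\ell\le n/100$, we have $\mathbb P(\mathcal E^c)\le\delta$.*

*Proof.* By [4, Lemma 1],
$$\mathbb P(\chi_k^2\ge k+2\sqrt{kx}+2x)\le e^{-x},\qquad\mathbb P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}. \tag{8}$$
At most $p^k/k!$ models have $k_\tau=k$. Take $x=k\log(4p/\delta)$ and use $k+2\sqrt{kx}+2x\le2k+3x\le\ell k$. The bounds on the $Q_\tau$ then fail with probability at most $e^{\delta/4}-1\le\delta/3$. By (8) again,
$$\mathbb P(\chi^2_{n-s}<n/2)\le e^{-n/64},\qquad\mathbb P(\chi^2_{n-s}>2n)\le e^{-n/64}. \tag{9}$$
This proves the second claim.

For the first, apply the same union bound with $\delta=1$. Chebyshev's inequality bounds the failure of the third condition in $\mathcal K(f)$ by $1/8$. The first two fail with total probability below $0.001$. ∎

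**Lemma 2.** *(a) If a set $\mathcal C$ is invariant under positive scaling and contains $v+\mathcal K(f)$, then*
$$\mathbb P(U^*\in\mathcal C)\ge\tfrac12\max\big\{e^{-\|v\|^2/2},\ (1+e\|v\|^2/n)^{-n/2}\big\}.$$
*(b) For $\rho\ge0$, $\mathbb P\{\operatorname{dist}(U^*,\mathcal K)>\rho\}\le e^{-\rho^2/2}$.*

*Proof.* Let $\phi$ be the $N(0,I_n)$ density. For $0<a\le1$,
$$\mathbb P(U^*\in\mathcal C)\ge a^n\int_{\mathcal K(f)}\phi(av+aw)\,dw\ge a^ne^{-a^2\|v\|^2/2}\int_{\mathcal K(f)}e^{-a^2\langle v,w\rangle}\phi(w)\,dw.$$
By symmetry, the exponential in the last integral can be replaced by a hyperbolic cosine, so the integral is at least $1/2$.

Taking $a=1$ gives the first bound. This implies the second when $\|v\|^2\le n$, because $e^x\le1+ex$ on $[0,1]$. Otherwise take $a^2=n/\|v\|^2$. Part (b) is the Gaussian isoperimetric inequality [9] for a set of measure at least $1/2$. ∎

**Lemma 3.** *(a) If $Y-tu=\mu+x$ with $\mu\in L_0$, then*
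$$\|R_\tau(Y-tu)\|^2+\lambda|\tau|-F_0(u)\ge\tfrac12\|R_\tau\mu\|^2-2\|Q_\tau x\|^2+(t-t_0)^2\|R_0u\|^2+\lambda(j-i).$$
*(b) Assume (5) with $\omega\ge1$. On $\mathcal E$, if $\ell k_\tau>n/36$, then $F_\tau(u)>F_0(u)$ for every $u$.*

*Proof.* (a) Let $x'=R_{\tau\cup\tau_0}x$. The decompositions $R_\tau(\mu+x)=R_\tau(\mu+Q_\tau x)+x'$ and $R_0x=R_0Q_\tau x+x'$ are orthogonal. Hence
$$\|R_\tau(\mu+x)\|^2-\|R_0x\|^2\ge\|R_\tau(\mu+Q_\tau x)\|^2-\|Q_\tau x\|^2\ge\tfrac12\|R_\tau\mu\|^2-2\|Q_\tau x\|^2.$$
Finally, $\|R_0x\|^2+\lambda s=F_0(u)+(t-t_0)^2\|R_0u\|^2$.

(b) Condition (5) gives $n\ge2\cdot10^6s\ell$. Thus $|\tau|-s\ge k-2s\ge n/(40\ell)$, and $\lambda(|\tau|-s)\ge2.5n\sigma_0^2>\|R_0Y\|^2$. ∎

Under (5) we also have $0.99\sqrt n\le\|R_0w\|\le1.01\sqrt n$ for all $w\in\mathcal K$.

## Appendix B. Technical proofs: results for Gaussian errors

By rescaling, we take $\sigma_0=1$, except in the proof of Theorem 3.

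### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on $\mathcal E$. We may assume $\Delta<\infty$. Let $h$ attain $\Delta$, and set
$$y=\Delta/\sqrt n,\qquad a^2=\min\{1/16,\ 1152\lambda s/n+y\},\qquad v=a\sqrt n\,\xi-12h/a.$$
By (5), $na^2\ge1152\lambda s\ge64$. We claim that $\tau_0$ is the unique minimizer of (3) for each $u=v+w$ with $w\in\mathcal K$.

For such $u$, we have $\|R_0u\|^2\in[n/2,2n]$ and $\langle u,\xi\rangle\in[a\sqrt n/2,\,3a\sqrt n/2]$. It follows that $a/6\le t_0\le5/4$. Write $Y-tu=\mu_t+x_t$, where
$$\mu_t=\mu_0+(12t/a)h,\qquad x_t=U-t(w+a\sqrt n\,\xi).$$
By (7),
$$\|Q_\tau x_t\|\le(1+1.5|t|)\sqrt{\ell k}\le(3+1.5|t-t_0|)\sqrt{\ell k}.$$
Fix $\tau\ne\tau_0$. By Lemma 3(b), we may assume $\ell k\le n/36$. Then $2\|Q_\tau x_t\|^2\le36\ell k+n(t-t_0)^2/4$, and Lemma 3(a) yields
$$F_\tau(u)-F_0(u)\ge\inf_t\Big\{\tfrac12\|R_\tau\mu_t\|^2+\tfrac n4(t-t_0)^2\Big\}-36\ell k+\lambda(j-i). \tag{10}$$

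Suppose $|\tau|\le m$. If $t\ge t_0/2$, then $12t/a\ge1$, and the first term in braces is at least $2\lambda i$. If $t<t_0/2$, the second is at least $na^2/576\ge2\lambda s\ge2\lambda i$. So (10) is at least $(\lambda-36\ell)k>0$.

Suppose $|\tau|>m$. Then $j-i\ge m-s+1$, so $k\le(j-i)+2s\le\omega(j-i)$. Hence (10) is at least $(\lambda-36\omega\ell)(j-i)>0$. This proves the claim.

Both cases in the definition of $a$ give
$$\|v\|^2/n=a^2+144y^2/a^2\le1152\lambda s/n+145y+2304y^2.$$
Consequently $1+e\|v\|^2/n\le e^{3200\lambda s/n}(1+200y)^2$. The objective (3) is invariant under scaling of $u$, so Lemma 2(a) gives
$$q(Y)\ge\tfrac12e^{-1600\lambda s}(1+200y)^{-n}.$$
Now use (4) and Lemma 1. ∎

*Proof of Corollary 1.* Take $m=2s$, for which $\omega<3$. Write $\mu_0=\sum_{j\in\tau_0}b_jx_j$ and let $T=2\sqrt\lambda/\kappa$. Put
$$h=2T\sum_{j\in\tau_0:\,|b_j|<T}\pm x_j.$$
Averaging over independent signs shows that some choice has $\|h\|^2\le4T^2s$.

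For $t\ge1$, every coefficient of $\mu_0+th$ has absolute value at least $T$. By (2), $D_{2s}(\mu_0+th)\ge4\lambda$, so $\Delta\le4\sqrt{s\lambda}/\kappa$. Also, (5) gives $1600s\lambda\le12\sqrt{ns\lambda}$. Substitute these bounds into Theorem 1. ∎

### B.2 Proof of Theorem 2

Work on $\mathcal E$. Let $\tau=\tau_0\setminus I$, so that $Q_\tau=H_0-H_\tau$ has rank $i=|I|$. Put $z=\sqrt{n\lambda i}$. By assumption,
$$\|Q_\tau Y\|\le\tfrac12\sqrt{\lambda i}+\sqrt{\ell i}\le0.6\sqrt{\lambda i}.$$
If $F_0(u)\le F_\tau(u)$, then evaluating both objectives at $t_0$ gives $\|Q_\tau(Y-t_0u)\|^2\ge\lambda i$. Hence $|t_0|\,\|Q_\tau u\|\ge0.4\sqrt{\lambda i}$.

If in addition $\|R_0u\|^2\ge n/2$, then $|t_0|\le\sqrt{8/n}\,|\langle u,\xi\rangle|$. In that case
$$\langle u,\xi\rangle^2+\|Q_\tau u\|^2\ge2|\langle u,\xi\rangle|\,\|Q_\tau u\|\ge z/4.$$
For $u=U^*$, the left side is $\chi^2_{i+1}$. Using $\mathbb Ee^{\chi^2_{i+1}/4}\le2^i$ and (9), we obtain
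$$q(Y)\le2^ie^{-z/16}+e^{-n/64}.$$
By (5), $n\ge141z$ and $z\ge14100\,i$, so $q(Y)\le e^{-z/20}$. A union bound over the $d$ draws completes the proof. ∎

### B.3 Proof of Theorem 3

Work on $\mathcal E$ and rescale so that $\hat\sigma=1$, that is, $R_0Y=\sqrt n\,\xi$. Here $O(\cdot)$ hides absolute constants, and $c$ is taken small enough. Note that $n^{-1/2}\le\sqrt c\,\varepsilon$, $s\le c\varepsilon^2n$ and $k_\tau\le2K$.

We have $G_\tau(z)=\langle z,B_\tau z\rangle+\lambda(|\tau|-s)$. Expanding this quadratic shows that, if $\|Q_\tau x\|\le\vartheta\sqrt{\ell k}$ with $\vartheta\le1$, then
$$|G_\tau(z+x)-G_\tau(z)|\le2\vartheta M_\tau(z),\qquad\|B_\tau(z+x)\|^2\le2M_\tau(z). \tag{11}$$

*Part (a).* Choose $z=Y+h\in\mathcal R_\varepsilon$ with $\|h\|=r_\varepsilon$, and any $a>0$ with $r_\varepsilon/\sqrt n\le a^2\le2c\varepsilon^2$. Write $h=h_1\xi+h'$ with $h'\perp\xi$. Since $\|R_0h'\|^2/(na^2)\le a^2$, the intermediate value theorem gives a root $g\in[1/2,\,1+5a^2]$ of
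$$g=1-s/n+a^2g^2+\|R_0h'\|^2/(na^2).$$
Put $v=a\sqrt n\,g\,\xi-h'/a$. Then
$$n-s+\|R_0v\|^2=ng,\qquad\|v\|^2\le na^2(g^2+1)\le2(1+\varepsilon)na^2.$$

Let $u=v+w$ with $w\in\mathcal K(R_0v)$. Then $\langle u,R_0Y\rangle=nag+O(\sqrt n)$ and $\|R_0u\|^2=ng+O(\sqrt n)$. Thus $t_0=a+O(n^{-1/2})$. We can write $Y-t_0u=z+x$, where
$$x=-h_1\xi+(t_0/a-1)h'-t_0(w+a\sqrt n\,g\,\xi).$$
The middle term has norm $O(a)$. Applying (7) to the other two gives
$$\|Q_\tau x\|=O(a+n^{-1/2})\sqrt{\ell k}=O(\sqrt c\,\varepsilon)\sqrt{\ell k}.$$

Since $\langle u,R_0(z+x)\rangle=0$, minimizing over $t$ in (3) gives
$$F_\tau(u)-F_0(u)=G_\tau(z+x)-\frac{\langle Q_\tau u,\,B_\tau(z+x)\rangle^2}{\|R_\tau u\|^2}.$$
Here $\|Q_\tau u\|^2\le2\ell k+2\|v\|^2=O(c\varepsilon^2n)$, and $\|R_\tau u\|^2\ge\|R_0u\|^2-\|Q_\tau u\|^2\ge n/4$. By (11), for every $\tau\in\mathcal M\setminus\{\tau_0\}$,
$$F_\tau(u)-F_0(u)\ge\{1-O(\sqrt c)\}\,\varepsilon M_\tau(z)>0.$$
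Lemma 2(a) gives $q(Y)\ge\frac12e^{-(1+\varepsilon)na^2}$. Let $a^2$ decrease to $r_\varepsilon/\sqrt n$.

*Part (b).* Let $r=\min(r_{-\varepsilon},c\varepsilon^2\sqrt n)$ and define $\rho$ by
$$\rho^2/2=(1-\varepsilon)\sqrt n\,r-16/\varepsilon.$$
We may assume that the right side is positive. By Lemma 2(b), it suffices to show that $\tau_0$ is not a minimizer of (3) for any $u=w+v$ with $w\in\mathcal K$ and $\|v\|\le\rho$.

Suppose it is. Then $Y-t_0u\in\mathcal R_0$. Write $v=g\xi+v'$ with $v'\perp\xi$. Since $\|R_0u\|\ge\|R_0w\|-\rho\ge(1-\varepsilon/8)\sqrt n$,
$$|t_0|\le\frac{|g|+4}{(1-\varepsilon/4)\sqrt n}=O(\sqrt c\,\varepsilon).$$
Let $z=Y-t_0v'$. Then $Y-t_0u=z+x$ with $x=-t_0(w+g\xi)$, and (7) gives $\|Q_\tau x\|\le(\varepsilon/2)\sqrt{\ell k}$. By (11), $z\in\mathcal R_{-\varepsilon}$, so $r\le|t_0|\,\|v'\|$. Therefore
$$(1-\varepsilon/4)\sqrt n\,r\le\rho^2/2+4\rho\le(1+\varepsilon/2)\rho^2/2+16/\varepsilon\le(1-\varepsilon/2)\sqrt n\,r.$$
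This contradicts $r>0$. ∎

### B.4 Proof of Theorem 4

Take $\delta=1/p$, so that $\ell=O(\log p)$. Statements below hold with probability tending to one, and $\hat\sigma\to1$ in probability. By (4), it suffices to identify $-\log q(Y)$ up to $o_P(\sqrt{ns\log p})$. Distances of order $\sqrt{s\log p}=o(\sqrt n)$ are within the range of Theorem 3 for every fixed $\varepsilon$.

Write $H_0z=\sum_{l\in\tau_0}b_l(z)x_l$. The eigenvalue assumption gives
$$\sum_{l\in\tau_0}(|b_l(Y)|-\theta_l)^2=O_P(s),\qquad\|H_0(z-Y)\|=\{1+O(\eta)\}\,\|b(z)-b(Y)\|. \tag{12}$$
For $|\tau|\le K$, put
$$f=\sum_{l\in\tau_0\setminus\tau}b_l(z)x_l,\qquad\alpha=\|R_\tau f\|^2,\qquad\gamma=\|H_\tau R_0z\|^2.$$
Direct expansion gives $\|B_\tau z\|^2=\alpha+\gamma$ and $\langle z,B_\tau z\rangle=\alpha-\gamma-2\langle H_\tau f,H_\tau R_0z\rangle$.

Let $b^2=\sum_{l\in\tau_0\setminus\tau}b_l(z)^2$. The eigenvalue assumption implies $\alpha\ge(1-\eta)b^2$ and $\|H_\tau f\|^2\le\eta^2b^2/(1-\eta)$. Hence, for $\eta\le1/2$,
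$$|G_\tau(z)-\{\alpha-\gamma+\lambda(j-i)\}|\le2\eta(\alpha+\gamma). \tag{13}$$
If $\tau_0\setminus\tau=\{l\}$, we also have $\alpha\le b_l(z)^2$.

*Part (a), sufficiency.* Fix $1<A''<A'<A$. The projection $H_{\tau\cup\tau_0}-H_0$ has rank at most $j$ and depends only on $\tau\setminus\tau_0$. Apply (8) with $x=A''j\log p$ and take a union bound over these sets. Simultaneously for all $\tau$,
$$\|H_\tau R_0Y\|^2\le\|(H_{\tau\cup\tau_0}-H_0)U\|^2\le2A'j\log p.$$

Fix $\vartheta>0$. Define $z$ by $R_0z=R_0Y$ and $|b_l(z)|=\max\{|b_l(Y)|,(1+\vartheta)\sqrt\lambda\}$, keeping the signs of $b_l(Y)$. For large $n$, we have $\alpha\ge(1+\vartheta)\lambda i$ and $\gamma\le(A'/A)\lambda j$. By (13), there are constants $c',C'>0$, not depending on $n$ or $\tau$, with
$$G_\tau(z)\ge c'(\alpha+\lambda j),\qquad M_\tau(z)\le C'(\alpha+\lambda j).$$
So $z\in\mathcal R_\varepsilon$ for all small fixed $\varepsilon$. By (12),
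$$r_\varepsilon\le\Lambda_A+\vartheta\sqrt{s\lambda}+o_P(\sqrt{s\log p}).$$
Apply Theorem 3(a), and let $\varepsilon$ and then $\vartheta$ tend to zero.

*Part (a), necessity.* Let $z\in\mathcal R_{-\varepsilon}$ and $l\in\tau_0$. The model $\tau_0\setminus\{l\}$ gives $\alpha-\lambda\ge-\varepsilon(\alpha+\hat\sigma^2\ell)$. Hence $b_l(z)^2\ge\{1-O(\varepsilon)\}\lambda$. By (12),
$$r_{-\varepsilon}\ge\Lambda_A-O(\varepsilon)\sqrt{s\log p}.$$
Apply Theorem 3(b) and let $\varepsilon\to0$.

*Part (b).* Sufficiency follows from (a) by letting $A$ decrease to 1, because $S^{(d)}\subset\bar S^{(d)}$ and $\Lambda_A-\Lambda_1\le(\sqrt A-1)\sqrt{2s\log p}$. For necessity, we apply Theorem 3(b) to the family of models of size $s$, with ties resolved in favor of $\tau_0$.

Let $N=\min(K,\lceil s\log p\rceil)$, so that $N/s\to\infty$ and $N=p^{o(1)}$. Split the inactive variables into $N$ groups, each of size $p^{1-o(1)}$. The centered Gaussian variables $Z_a=\langle x_a,R_0Y\rangle$, $a\notin\tau_0$, have variance at most one and satisfy $\mathbb E(Z_a-Z_{a'})^2\ge2(1-\eta)$ for $a\ne a'$.

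By the Sudakov–Fernique comparison with independent $N(0,1-\eta)$ variables [12], each group maximum has mean at least $\{1-o(1)\}\sqrt{2\log p}$. By Gaussian concentration, it falls $\varepsilon\sqrt{\log p}$ below its mean with probability at most $p^{-\varepsilon^2/2}$. A union bound therefore gives $N$ distinct indices with $Z_a\ge(1-\varepsilon)\sqrt{2\log p}$.

Let $z\in\mathcal R_{-\varepsilon}$. If $\|z-Y\|^2>2s\log p$, then $\|z-Y\|\ge\Lambda_1$. Otherwise, summing over these $N$ indices,
$$\sum_a\langle x_a,R_0(z-Y)\rangle^2\le2(1+\eta)s\log p.$$
Since $N/s\to\infty$, one of them satisfies $\langle x_a,R_0z\rangle\ge(1-2\varepsilon)\sqrt{2\log p}$.

For $l\in\tau_0$, take $\tau=(\tau_0\setminus\{l\})\cup\{a\}$. Then $\gamma\ge\langle x_a,R_0z\rangle^2$, and (13) gives
$$(1+2\eta+\varepsilon)\alpha\ge(1-2\eta-\varepsilon)\gamma-2\varepsilon\hat\sigma^2\ell.$$
Thus $b_l(z)^2\ge\{1-O(\varepsilon)\}\,2\log p$ for every $l\in\tau_0$. By (12), $r_{-\varepsilon}\ge\Lambda_1-O(\varepsilon)\sqrt{s\log p}$. Let $\varepsilon\to0$. ∎

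### B.5 Proof of Theorem 5

Let $\rho^2=2\log(d/\delta)\le n/100$. By Lemmas 1 and 2(b), with probability at least $1-2\delta$, the event $\mathcal E$ holds and every repro sample has the form $u=w+v$ with $w\in\mathcal K$ and $\|v\|\le\rho$. For such $u$,
$$\|R_0u\|^2\ge n/2,\qquad|t_0|\le3(\rho+4)/\sqrt n\le1/2.$$

Let $\tau\ne\tau_0$ be selected, with minimizing coefficient $t$. Lemma 3(b) gives $\ell k\le n/36$. Since $\ell k\ge6$,
$$\|Q_\tau(U-tu)\|\le\sqrt{\ell k}+|t|(\sqrt{\ell k}+\rho)\le2\sqrt{\ell k}+\frac{3\rho^2}{\sqrt n}+\frac{4\sqrt n}{15}|t-t_0|.$$
Twice the square of the right side is at most $24\ell k+54\rho^4/n+n(t-t_0)^2/2$. Lemma 3(a), with $\mu=\mu_0$, now gives
$$0\ge\tfrac12\|R_\tau\mu_0\|^2-24\ell(i+j)-54\rho^4/n+\lambda(j-i).$$
Use $24\ell\le\lambda/2$ and rearrange. ∎

### B.6 Proof of Theorem 6

*Part (a).* Represent $U=\sqrt{1-b^2}\,Z+bV$, where $Z$ and $V$ are independent $N(0,I_n)$ vectors. We first show that $\hat\tau(Z)=\tau_0$ with probability at least $1-4\delta/3$.

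Let $R'_\tau$ and $Q'_\tau$ be defined like $R_\tau$ and $Q_\tau$, with the column $Z$ added to every model. For $\tau\ne\tau_0$ with $|\tau|\le s$, the ratio $\|R'_\tau\mu_0\|^2/\|R_\tau\mu_0\|^2$ is the squared sine of the angle between $R_\tau\mu_0$ and $R_\tau Z$. Its law is $\mathrm{Beta}(a,1/2)$ for some $a\ge(n-s-1)/2$. This law dominates $\mathrm{Beta}(a,1)$ stochastically, so the ratio is below $\zeta$ with probability at most $\zeta^a\le\delta(p+1)^{-s}$.

Thus all these ratios are at least $\zeta$ with probability at least $1-\delta$. Conditionally on $Z$, the proof of Lemma 1 gives $\|Q'_\tau V\|^2\le\ell k_\tau$ for all $\tau$, with probability at least $1-\delta/3$. On these events, the first display in the proof of Lemma 3, applied to the enlarged models, yields
$$F_\tau(Z)-F_0(Z)\ge\tfrac12\|R'_\tau\mu_0\|^2-2b^2\ell k+\lambda(j-i).$$
If $|\tau|\le s$ and $\tau\ne\tau_0$, then $k\le2i$, and this is at least $(\lambda-4b^2\ell)i>0$. If $|\tau|>s$, then $k\le(2s+1)(j-i)$, and it is again positive.

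By Markov's inequality, $\mathbb P\{\hat\tau(Z)=\tau_0\mid U\}\ge1/2$ outside an event of probability $8\delta/3$. By (8), $\|U\|^2\le2n+3\log(1/\delta)$ outside an event of probability $\delta$. For the remaining $U$, Bayes' formula shows that the density of $Z$ given $U$, relative to $N(0,I_n)$, is
$$b^{-n}\exp\{(\|U\|^2-\|V\|^2)/2\}\le(e/b)^n\delta^{-3/2}.$$
Hence $q(Y)\ge\frac12\delta^{3/2}(b/e)^n$ with probability at least $1-4\delta$. Apply (4).

*Part (b).* Fix a unit vector $f$. Split $f^\perp$ into at most $\min(n-1,2n/k)$ orthogonal blocks of dimension at most $k$. The unit sphere of each block has a $1/2$-net with at most $5^k$ points [12]. Let $\mathcal V$ be the union of these nets. Considering the block on which $x$ is longest shows that
$$\max_{v\in\mathcal V}\langle v,x\rangle\ge\tfrac12\sqrt{k/n}\,\|x\|\qquad\text{for all }x\perp f. \tag{14}$$

For a small $\varphi>0$, take as columns $f$ and the vectors $f\cos\varphi+v\sin\varphi$, $v\in\mathcal V$. Let $\mu_0=\theta f$ with $\theta\sin\varphi=\sqrt{nC_{\min}}$. This gives the prescribed separation, and $p\le n5^k$.

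Let $z=Y-t_0U^*$. If $\tau_0$ minimizes (3) among models of size one, then $|\langle z,f\rangle|$ is at least the absolute inner product of $z$ with every other column. Applying (14) to $\pm R_0z$ gives
$$\tfrac12\sqrt{k/n}\,\|R_0z\|\le|\langle z,f\rangle|\tan(\varphi/2).$$
The vector $z-\mu_0$ does not depend on $\varphi$, and $\|R_0z\|^2\sim\chi^2_{n-2}$. As $\varphi\to0$, the right side tends almost surely to $\sqrt{nC_{\min}}/2$. The limit superior of the success probability of one draw is therefore at most
$$\mathbb P\big(\chi^2_{n-2}\le n^2C_{\min}/k\big)\le(2e\,nC_{\min}/k)^{(n-2)/2}.$$
Here we used the Chernoff bound $\mathbb P(\chi_a^2\le ax)\le(ex)^{a/2}$. Since $2e<6$, a sufficiently small $\varphi$ and a union bound over the draws give the result. ∎

## Appendix C. Proof for non-Gaussian errors

*Proof of Theorem 7.* The arguments in Sections B.1–B.3 and B.5 hold for each fixed value of $U$ in $\mathcal E$. They use only $\ell\ge3\log(8p)$, which proves the first assertion.

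For the second, the Hanson–Wright inequality [8] gives, for a projection $P$ of rank $k$ and an absolute constant $C$,
$$\mathbb P\big\{\big|\|PU\|^2-k\big|>C\psi^2(\sqrt{kx}+x)\big\}\le2e^{-x}.$$
Apply it to $Q_\tau$ with $x=k_\tau\log(8p/\delta)$, and to $R_0$ with $x=\log(8/\delta)$. The hypotheses of each of the results imply $s\ell\le n/100$. For $C_\psi$ large enough, the union bound of Lemma 1 then gives
$$\mathbb P(\mathcal E^c)\le2(e^{\delta/8}-1)+\delta/4\le\delta.\qquad∎$$
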